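# Critical Frequencies in a Statistical Inverse Medium Problem: Bayesian and Computational Viewpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a refractive index in the unit ball of $\mathbb R^d$, $d\ge3$, from the Neumann data of plane waves of one frequency $\kappa=\varepsilon^{-\theta}$, observed in white noise of level $\varepsilon$. The index has integer smoothness $\alpha\ge 8d$ and a small contrast that does not depend on $\kappa$. We determine two critical values of $\theta$. Below $(2\alpha+1)/d$, the posterior of a fixed wavelet prior contracts at a polynomial rate. Above it, no estimator is consistent. If the medium surrounding the ball is also unknown, a second transition occurs at $(2\alpha+1)/(2d-2)$. Below it, a polynomial-time algorithm recovers the index. Above it, for some $c>0$, all polynomial estimators of degree $\varepsilon^{-c}$ fail, as do all algorithms that use $\exp(\varepsilon^{-c})$ correlation queries of tolerance $\varepsilon$. Between the two values there is thus a statistical–computational gap for these two classes of methods.

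*Key words and phrases.* inverse medium problem, increasing stability, Bayesian approach, phase transition, low-degree polynomials.

## 1. Introduction

This paper concerns the recovery of a refractive index $n$ in $\mathbb R^d$, $d\ge3$, from noisy measurements at one frequency $\kappa$. Let $B_R$ be the ball of radius $R$ about the origin, $D=B_1$, $\mathcal S$ the sphere of directions, and $\Gamma=\partial D\times\mathcal S$. For $\omega\in\mathcal S$, let $u(\cdot,\omega)$ solve

$$
(\Delta+\kappa^2n^2)u=0\ \text{ in }\mathbb R^d,\qquad u-e^{\mathbf i\kappa x\cdot\omega}\ \text{ is outgoing}. \tag{1.1}
$$

We measure the normalized Neumann data

$$
U_n:=(\mathbf i\kappa)^{-1}\partial_\nu u\big|_\Gamma .
$$

This is the kernel of a Hilbert–Schmidt operator whose norm, for the media below, remains of order one as $\kappa\to\infty$.

Kow and Wang [12] studied $\Delta+\kappa^2+q$ with the impedance-to-Neumann map observed in white noise of level $\varepsilon$. They showed that taking $\kappa=\varepsilon^{-\theta}$ with small $\theta$ turns a logarithmic contraction rate into a polynomial one. They also remarked that their bound suggests a deterioration when $\kappa$ is too large. Their hypothesis on $q$ keeps the phase shift across the domain below one radian. In (1.1) one has $q=\kappa^2(n^2-1)$, and the phase shift is of order $\kappa$. For this equation we show that the frequency can indeed be too large, and we find the exponents at which this happens.

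### 1.1. Statistical model

Regard $\mathbb H=L^2(\Gamma;\mathbb C)$ as a real Hilbert space with $\langle f,g\rangle=\Re\int f\bar g$ and norm $\|\cdot\|$. We observe

$$
Y=U_n+\varepsilon\mathbb W,\qquad \kappa=\varepsilon^{-\theta}, \tag{1.2}
$$

where $\mathbb W$ is the isonormal process on $\mathbb H$, $\theta>0$ is fixed, and $\varepsilon\to0$. The law of $Y$ is $\mathbb P_n$, with expectation $\mathbb E_n$.

Fix an orthonormal tensor-product Daubechies basis $\{\psi_\lambda\}$ of $L^2(\mathbb R^d)$ of class $C^{\alpha+1}$, with supports of diameter less than $1/2$. Let $|\lambda|$ denote the level, and let $\Lambda$ index the basis functions whose support meets $B_2$. Put

$$
\mathcal V=\Big\{1+M\sum_{\lambda\in\Lambda}2^{-|\lambda|(\alpha+d/2)}v_\lambda\psi_\lambda:\ v_\lambda\in[-1,1]\Big\}. \tag{1.3}
$$

For $n\in\mathcal V$, the norm of $n-1$ in the Hölder–Zygmund space $B^\alpha_{\infty\infty}$ is at most $CM$. Conversely, there is $c_0>0$ such that $1+h\in\mathcal V$ whenever $\operatorname{supp}h\subset B_2$ and $\|h\|_{C^\alpha}\le c_0M$. The medium is thus unknown on both sides of $\partial D$, and we wish to recover it in $D$.

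The prior $\Pi$ makes the $v_\lambda$ independent and uniform. It depends on neither $\kappa$ nor $\varepsilon$. The posterior is

$$
\Pi(\mathrm dn|Y)\propto\exp\big(\varepsilon^{-2}\langle Y,U_n\rangle-\tfrac12\varepsilon^{-2}\|U_n\|^2\big)\Pi(\mathrm dn).
$$

**Assumption 1.1.** *We have $d\ge3$, $\alpha\ge8d$ is an integer, and $0<M\le M_0$, where $M_0$ is small and depends only on $d$, $\alpha$ and the basis.*

A *pair of targets* is a fixed pair $n_0\ne n_1$ with $n_i-1\in C_c^\infty(B_{1/2})$ and $\|n_i-1\|_{C^\alpha}\le c_0M/2$. We write $\Delta_*=\|n_0-n_1\|_{L^2(D)}$. The critical exponents are

$$
\theta_{\rm comp}=\frac{2\alpha+1}{2d-2}\ <\ \theta_{\rm stat}=\frac{2\alpha+1}{d}.
$$

### 1.2. Statistical inverse problem

**Theorem 1.2.** *Let Assumption 1.1 hold.*

**(a)** *If $\theta<\theta_{\rm stat}$, there is $c>0$ such that, for all small $\varepsilon$,*

$$
\sup_{n^\dagger\in\mathcal V}\mathbb E_{n^\dagger}\Pi\big(\|n-n^\dagger\|_{L^2(D)}>\varepsilon^c\,\big|\,Y\big)\le\exp(-\varepsilon^{-c}).
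$$

*In particular, the posterior mean has mean squared error $O(\varepsilon^{2c})$ in $L^2(D)$.*

**(b)** *Let $\theta>\theta_{\rm stat}$. For every pair of targets there are probability measures $\pi_0,\pi_1$ on $\mathcal V$, depending on $\varepsilon$, such that $\pi_i$-almost surely $n=n_i$ in $B_{1/2}$ and $n=1$ outside $D$, and*

$$
\Big\|\int\mathbb P_n\,\pi_0(\mathrm dn)-\int\mathbb P_n\,\pi_1(\mathrm dn)\Big\|_{\rm TV}\to0 .
$$

*Consequently, even if $n$ is known to equal $1$ outside $D$,*

$$
\liminf_{\varepsilon\to0}\ \inf_{\hat n}\ \sup_n\ \mathbb P_n\big(\|\hat n-n\|_{L^2(D)}\ge\Delta_*/2\big)\ge\tfrac12 .
$$

*Remark* 1.3. Part (b) is not caused by a loss of deterministic stability. By Lemma 2.4, an error of norm $\varepsilon$ in $\mathbb H$ permits consistent recovery for every $\theta$. In white noise, a random perturbation of the medium that tends to zero in $C^\alpha$ hides the target completely.

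### 1.3. Computational inverse problem

A *polynomial estimator of degree $T$* is a polynomial of degree at most $T$, with coefficients in $L^2(D)$, in any finite number of variables $\langle Y,g_j\rangle$. A *correlation query of tolerance $t$* specifies a unit vector $g\in\mathbb H$ and receives an arbitrary number within $t$ of $\langle U_n,g\rangle$. The observation $\langle Y,g\rangle$ has standard deviation $\varepsilon$, so $t=\varepsilon$ is the natural scale. Values and derivatives of the likelihood depend on $Y$ only through such correlations.

**Theorem 1.4.** *Let Assumption 1.1 hold.*

**(a)** *If $\theta<\theta_{\rm comp}$, there are $c,C>0$ and an algorithm with the following properties for small $\varepsilon$. It makes at most $\varepsilon^{-C}$ non-adaptive correlation queries of tolerance $\varepsilon\log\kappa$ and performs at most $\varepsilon^{-C}$ elementary operations on real numbers. For every $n\in\mathcal V$, its output satisfies $\|\hat n-n\|_{L^2(D)}\le\varepsilon^c$. If the queries are answered by $\langle Y,g\rangle$, this bound holds with probability tending to one, uniformly on $\mathcal V$.*

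**(b)** *If $\theta>\theta_{\rm comp}$, there is $c>0$ such that the following hold for every pair of targets as $\varepsilon\to0$.*

1. *Every polynomial estimator of degree $\varepsilon^{-c}$ satisfies*
$$\sup_{n\in\mathcal V}\mathbb E_n\|\hat n-n\|_{L^2(D)}^2\ge(\tfrac14-o(1))\Delta_*^2 .$$
2. *Every deterministic algorithm that makes at most $\exp(\varepsilon^{-c})$ adaptive correlation queries of tolerance $\varepsilon$ has $L^2(D)$ error at least $\Delta_*/2$, for some $n\in\mathcal V$ and some valid answers.*

The two theorems give the following picture on $\mathcal V$.

| Range | Consistent estimation | Computation |
|---|---|---|
| $\theta<\theta_{\rm comp}$ | possible | polynomial time |
| $\theta_{\rm comp}<\theta<\theta_{\rm stat}$ | possible | low-degree and query methods fail |
| $\theta>\theta_{\rm stat}$ | impossible | all methods fail |

*Remark* 1.5. Theorem 1.4(b) is unconditional for the two stated classes, but it is not a lower bound for all polynomial-time algorithms. Its proof uses the unknown medium outside $D$, and we do not determine the computational threshold when the exterior is known. We do not treat the two critical values themselves or optimize $c$.

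To explain the exponents, we introduce notation used throughout:

$$
m=2d-2,\quad\beta=\alpha+\tfrac12,\quad\ell=\kappa^{-1/\beta},\qquad\text{so that}\quad
\ell^d=\varepsilon^{2\theta/\theta_{\rm stat}},\quad\ell^m=\varepsilon^{2\theta/\theta_{\rm comp}}. \tag{1.4}
$$

Details of size $r$ in the medium shift a typical phase by $\kappa r^\beta$, so they matter when $r\ge\ell$. There are $\ell^{-d}$ such details, whereas the data split into $\ell^{-m}$ patches on which the phase is nearly polynomial. The total signal-to-noise ratio is $\varepsilon^{-2}$. The posterior needs one unit of it per detail, and the two classes of methods need one unit per patch.

We now turn to earlier work. Operator-valued white noise was used for the Calderón problem by Abraham and Nickl [1], and frequency dependence was added in [12]. Bayesian consistency is proved in [8] for inverse scattering at a fixed frequency, and in [20] for directly observed travel times. For the acoustic equation, the increasing stability estimate of [15] has a constant that grows exponentially with the frequency. Single-frequency estimates without this growth were recently obtained by Qiu, Xu, Zhao and Zhao [17] for simple media in the plane, and by Wang and Liao [22] in three dimensions, allowing caustics. These last three works are deterministic.

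On the computational side, polynomial-time guarantees for other PDE models are given in [16], which uses an initializer, and in [21]. Lower bounds for cold-start Markov chains, with specially constructed forward maps, are given in [2]. Threshold effects in frequency modulation are classical for a scalar parameter [11]. We know of no earlier determination of either threshold for the inverse medium problem.

Our main new tool is Proposition 3.3, one moment estimate that yields both lower bounds. Its proof combines a multiscale form of Berman's local nondeterminism [3] with tube counting in the manner of Córdoba [5]. The passage from overlap moments to computational lower bounds follows ideas of [7, 13, 18]. The local search in our algorithm is related to chirplet methods [4]. Lemma 2.3 is a version of the classical volume comparison for conformal metrics [6, 14].

### 1.4. Organization of the paper

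Section 2 collects the deterministic estimates, and Section 3 constructs the random media used in the lower bounds. Theorems 1.2 and 1.4 are proved in Sections 4 and 5. Two estimates for the forward problem are deferred to Appendices A and B. Constants never depend on $\varepsilon$, which is always taken sufficiently small.

## 2. Travel times and stability estimates

Call $n$ *admissible* if $\operatorname{supp}(n-1)\subset B_3$ and $\|n-1\|_{C^{d+5}}\le\mu$, where $\mu=\mu(d)$ is small. We choose $M_0$ so that the elements of $\mathcal V$, and their mollifications below, are admissible.

Oriented lines are written $z=(b,\omega)$ with $b\perp\omega$. They form an $m$-dimensional manifold with measure $\mathrm dz=\mathrm db\,\mathrm d\omega$. The ray $y_z$ solves $\ddot y=(n\nabla n)(y)$ with $y(t)=b+t\omega$ for $t\le-3$. By smooth dependence for ODEs, $b+t\omega\mapsto y_z(t)$, $t\le10$, is $O(\mu)$-close to the identity in $C^{d+4}$. It is therefore a diffeomorphism onto its image. Define $\tau=\tau_n$ and $A=A_n>0$ by

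$$
\tau(y_z(t),\omega)=-3+\int_{-3}^tn^2(y_z(s))\,\mathrm ds,\qquad A^2\,\mathrm dx=\mathrm db\,\mathrm dt .
$$

The method of characteristics gives

$$
\nabla_x\tau=\dot y,\qquad|\nabla_x\tau|=n,\qquad\operatorname{div}_x(A^2\nabla_x\tau)=0. \tag{2.1}
$$

On $B_8\times\mathcal S$, both $\tau-x\cdot\omega$ and $A-1$ are $O(\mu)$ in $C^{d+3}$. For admissible $n,n'$, Gronwall's inequality for the flow and its first variation gives

$$
\|\tau_n-\tau_{n'}\|_{C^1}+\|A_n-A_{n'}\|_\infty\le C\|n-n'\|_{C^2}. \tag{2.2}
$$

The difference $w=\tau_{n+h}-\tau_n$ satisfies $2\nabla\tau_n\cdot\nabla w=2nh+h^2-|\nabla w|^2$. Hence, along the rays of $n$,

$$
(\tau_{n+h}-\tau_n)(y_z(t),\omega)=\int_{-\infty}^t(nh)(y_z(s))\,\mathrm ds+O(\|h\|_{C^2}^2). \tag{2.3}
$$

For fixed $x$, the map $\omega\mapsto v=\nabla_x\tau/n$ is $C^1$-close to the identity, so it is a diffeomorphism of $\mathcal S$. The Liouville measure $n^{d-2}\mathrm dx\,\mathrm dv$ is invariant under the ray flow and equals $\mathrm dz\,\mathrm dt$ for $t\le-3$. Therefore

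$$
\mathrm dz\,\mathrm dt=A^2\,\mathrm dx\,\mathrm d\omega=n^{d-2}\,\mathrm dx\,\mathrm dv. \tag{2.4}
$$

On $\Gamma$ put $a_n=A\,\partial_\nu\tau$, and let $z(x,\omega)$ label the ray through $x$. Since $|y_z(t)|^2$ is strictly convex in $t$, a ray meets $\partial D$ at most twice. The Jacobian of $x\mapsto b$ on $\partial D$ is $A^2|\partial_\nu\tau|$. It follows that

$$
\text{the image of }a_n^2\,\mathrm dS\,\mathrm d\omega\text{ under }(x,\omega)\mapsto z(x,\omega)\text{ is at most }4\,\mathrm dz. \tag{2.5}
$$

Finally, $a_n$ is $C^1$-close to $x\cdot\omega$, so integration along meridians gives

$$
|\{|a_n|\le t\}|\le Ct\qquad(t>0). \tag{2.6}
$$

**Lemma 2.1.** *For admissible $n$ and $\kappa\ge1$, we have $\|U_n-a_ne^{\mathbf i\kappa\tau_n}\|\le C\kappa^{-1/2}$.*

The proof is in Appendix B.

For large $J$, call $h$ a *$J$-tail* if $h=\operatorname{div}F$ with $F\in C^1$ and

$$
J\|F\|_\infty+\|h\|_\infty+J^{-2}\|h\|_{C^2}\le CJ^{-\alpha}.
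$$

We use two examples. The first is the difference of two elements of $\mathcal V$ whose coefficients agree for $2^{|\lambda|}\le J$. Indeed, each fine-scale wavelet is a partial derivative of a function supported in the same cube.

The second is $n-n^J$, where $n\in\mathcal V$ and $n^J(x)=\int\varphi(y)n(x-y/J)\,\mathrm dy$. Here $\varphi\in C_c^\infty$ has integral one and vanishing moments of orders $1,\dots,\alpha+1$. One takes $F(x)=J^{-1}\int_0^1\!\int y\varphi(y)n(x-sy/J)\,\mathrm dy\,\mathrm ds$.

**Lemma 2.2.** *If $n,n'$ are admissible and $n'-n$ is a $J$-tail, then $\|a_n(\tau_{n'}-\tau_n)\|\le CJ^{-\beta}\log^2J$.*

The proof is in Appendix A. For $0<\eta\le1/8$, set

$$
J=\ell^{-1-\eta},\qquad\rho=\ell^\eta. \tag{2.7}
$$

Then $\kappa J^{-\beta}=\rho^\beta$. Under the hypotheses of Lemma 2.2, the two lemmas and (2.2) give

$$
\|U_n-a_ne^{\mathbf i\kappa\tau_{n'}}\|+\|U_n-U_{n'}\|\le\rho^3. \tag{2.8}
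$$

**Lemma 2.3.** *Let $n$ be admissible and let $v\in C^1(\overline D\times\mathcal S)$ be real. Put $n_v(x)=\max_\omega|\nabla_xv(x,\omega)|$. Then*

$$
c\|n_v-n\|_{L^2(D)}^2\le\int_D(n_v^d-n^d)\,\mathrm dx+C\|\nabla_\Gamma(v-\tau_n)\|_{L^1(\Gamma)}.
$$

*Proof.* By (2.4), $\int_{\mathcal S}A^2\mathrm d\omega=|\mathcal S|n^{d-2}$. For any constant $t_0$, (2.1) and the divergence theorem give

$$
|\mathcal S|\int_D(n-n_v)n^{d-1}\le\int_{\mathcal S}\!\int_DA^2\nabla\tau\cdot\nabla(\tau-v)=\int_\Gamma A^2\partial_\nu\tau\,(\tau-v-t_0).
$$

Apply the Poincaré inequality on $\Gamma$, and then $n_v^d\ge n^d+dn^{d-1}(n_v-n)+c(n_v-n)^2$. □

**Lemma 2.4.** *For admissible $n,n'$, we have $\|n-n'\|_{L^2(D)}\le C\big(\|U_n-U_{n'}\|+\kappa^{-1/2}\big)^{1/4}$.*

*Proof.* Let $\delta$ be the quantity in parentheses and $w=\tau_n-\tau_{n'}$. Multiply $|a_ne^{\mathbf i\kappa\tau_n}-a_{n'}e^{\mathbf i\kappa\tau_{n'}}|^2$ by $|\nabla_\Gamma w|^2$ and integrate. Lemma 2.1 gives

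$$
\int_\Gamma a_n^2|\nabla_\Gamma w|^2\le C\delta^2+\frac2\kappa\int_\Gamma a_na_{n'}\nabla_\Gamma w\cdot\nabla_\Gamma\sin(\kappa w)\le C\delta^2,
$$

where the last step is an integration by parts. Splitting $\Gamma$ at $|a_n|=\delta^{1/2}$ and using (2.6), we get $\|\nabla_\Gamma w\|_{L^1}\le C\delta^{1/2}$. We may assume $\int_D(n')^d\le\int_Dn^d$. Now apply Lemma 2.3 with $v=\tau_{n'}$. □

## 3. Random clutter and its properties

Fix a target $n_*$, a number $0<\eta\le1/8$, and radii $\frac12\le R<R'<R''<2$. In this section all rays are those of $n_*$, and constants may depend on these choices. A ray with $|b|<R'$ passes twice through the shell $\Sigma=\{R'<|x|<R''\}$, both times along a straight segment.

Choose a radial $\chi\in C_c^\infty(\mathbb R^d)$ whose line integral $X\chi(b)=\int\chi(b,t)\,\mathrm dt$ satisfies $|\partial_1X\chi|\ge1$ on some ball of radius $\sqrt d$ in $\mathbb R^{d-1}$. A large multiple of a dilated bump function has this property. The *scales* are the powers of two in $[\ell^{1-\eta},\ell^{3/4}]$. The *clutter in $\Sigma$* is

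$$
h(x)=(\log\kappa)^{-3}\sum_rr^\alpha\sum_k\xi_{r,k}\,\chi(x/r-k). \tag{3.1}
$$

Here $r$ runs over the scales, $k\in\mathbb Z^d$ runs over the indices for which the summand is supported in $\Sigma$, and the $\xi_{r,k}$ are independent standard normals.

Let $\phi(z)=\kappa\int h(y_z(t))\,\mathrm dt$. The integral is taken either over the first passage for all $z$, or over both passages for all $z$. With the same convention,

$$
\phi(z)=\sum_rL_r\,\xi_r\cdot f_r(z),\qquad L_r=\frac{(r/\ell)^\beta}{\log^3\kappa},\qquad f_r(z)_k=r^{-1/2}\int\chi(y_z(t)/r-k)\,\mathrm dt .
$$

Cover $\mathcal G=\{|b|\le R\}$ by finitely many charts inside $\{|b|<(R+R')/2\}$. As coordinates, use the components $b_1,\dots,b_{d-1}$ of $b$ in a smooth orthonormal frame of $\omega^\perp$, and coordinates for $\omega$. We treat the charts as disjoint copies. In each chart, put $e_r=r\,\partial f_r/\partial b_1$.

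**Lemma 3.1.** *For every multi-index $\gamma$ we have $|\partial^\gamma f_r|\le C_\gamma r^{-|\gamma|}$. Moreover, $|e_r|\ge c_1>0$.*

*Proof.* Only the $O(1/r)$ indices with $rk$ within $Cr$ of the ray contribute. Each corresponding component of $\partial^\gamma f_r$ is $O(r^{1/2-|\gamma|})$, since $n_*$ is smooth. This proves the first bound.

For $rk$ near the first passage, $e_r(z)_k=r^{1/2}\partial_1X\chi(b/r-k_\perp)$, where $k_\perp$ is the projection onto $\omega^\perp$. Every ball of radius $\sqrt d$ in $\mathbb R^d$ contains a lattice point. Hence at least $c/r$ of these components have modulus at least $r^{1/2}$. □

The next lemma says that a subspace of small dimension can approximate $e_r(z)$ only for few rays. Put

$$
\Theta(N,r)=\min\{Nr^d,\ N^{d/2}r^m\}.
$$

**Lemma 3.2.** *Let $N\ge1$, and let $V$ be a linear subspace of dimension at most $N$. In each chart, the set $E=\{z:\operatorname{dist}(e_r(z),V)\le c_1/2\}$ has measure at most $C\,\Theta(N,r)$.*

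*Proof.* If two lines make an angle $\sigma\in[0,\pi/2]$, at most $C/(r+\sigma)$ points of $r\mathbb Z^d\cap B_2$ lie within $Cr$ of both. Now fix one line and let $\sigma\ge r$. The lines at angle at most $\sigma$ that share such a point with it have measure at most $C\sigma^{d-1}\cdot\sigma r^{d-2}$. The first factor counts directions and the second counts impact parameters.

Each ray meets $\Sigma$ along its incoming and outgoing lines. The map from the first line to the second is injective and preserves $\mathrm dz$, by Liouville's theorem. The components of $e_r$ are $O(r^{1/2})$. Summing over the four pairs of lines and over dyadic angles, and using $d\ge3$, we obtain for every $\sigma\ge r$

$$
\int_E|e_r(z)\cdot e_r(z')|^2\,\mathrm dz'\le Cr^d\min(\sigma,1)^{d-2}+C(r/\sigma)^2|E|. \tag{3.2}
$$

Let $S=\int_Ee_r\otimes e_r\,\mathrm dz$, and let $P_V$ be the orthogonal projection onto $V$. On $E$ we have $|P_Ve_r|^2\ge c_1^2/2$. Hence

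$$
|E|^2\le C(\operatorname{tr}P_VS)^2\le CN\|S\|_{\rm HS}^2\le CN|E|\big(r^d\min(\sigma,1)^{d-2}+(r/\sigma)^2|E|\big).
$$

Take $\sigma=C'\sqrt N\,r$ with $C'$ large, and absorb the last term. This gives $|E|\le CNr^d\min(\sqrt N\,r,1)^{d-2}=C\,\Theta(N,r)$. □

**Proposition 3.3.** *For every deterministic measurable $g$ with $|g|\le1$ and every $N\ge1$,*

$$
\Big(\mathbb E\Big|\int_{\mathcal G}g\,e^{\mathbf i\phi}\,\mathrm dz\Big|^N\Big)^{1/N}\le C\ell^{-\eta m}\,\Theta(N,\ell),
$$

*where $C$ is independent of $g$ and $N$.*

*Proof.* We may assume that $N$ is an even integer. We may also assume $N\le\ell^{-d}$, since otherwise $\Theta(N,\ell)\ge1$. The Gaussian characteristic function bounds the $N$-th moment by

$$
\int_{\mathcal G^N}e^{-\mathcal E/2}\,\mathrm dz_1\cdots\mathrm dz_N,\qquad\mathcal E=\sum_rL_r^2\Big|\sum_{j=1}^N(-1)^jf_r(z_j)\Big|^2. \tag{3.3}
$$

Cover $\mathcal G$ by *cells*, that is, cubes of a grid of side $\ell$ in each chart. Fix cells $Q_1,\dots,Q_N$ with centers $\bar z_1,\dots,\bar z_N$, and consider $z_j\in Q_j$.

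*Step 1: assigning a scale to each cell.* Fix an integer $K>(d+\beta+1)/\eta$, and let

$$
V_{r,i}=\operatorname{span}\{\partial^\gamma f_r(\bar z_j):j<i,\ |\gamma|<K\}.
$$

This space has dimension at most $CN$. By Taylor's formula and Lemma 3.1,

$$
\operatorname{dist}(f_r(z_j),V_{r,i})\le C(\ell/r)^K\le(N\kappa)^{-1}\qquad(j<i). \tag{3.4}
$$

Also $|e_r(z)-e_r(\bar z_i)|\le C\ell/r\le c_1/8$ on $Q_i$.

Call $i$ *active* if $\operatorname{dist}(e_r(\bar z_i),V_{r,i})\ge c_1/4$ for some scale $r$, and let $r_i$ be the largest such scale. Let $w_i$ be the unit vector along the component of $e_{r_i}(\bar z_i)$ orthogonal to $V_{r_i,i}$. Since $w_i\in V_{r_i,i+1}$, the vectors $w_i$ that belong to the same scale are orthonormal.

*Step 2: integration inside the cells.* For active $i$, define

$$
X_i=L_{r_i}\sum_{j\ge i}(-1)^jf_{r_i}(z_j)\cdot w_i .
$$

By (3.4) and $L_r\le\kappa$, including the terms with $j<i$ would change $X_i$ by at most $1$. Bessel's inequality at each scale therefore gives

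$$
\mathcal E\ge\sum_{i\text{ active}}\big(\tfrac12X_i^2-1\big).
$$

The function $X_i$ depends only on $z_i,\dots,z_N$. Its derivative in the $b_1$-coordinate of $z_i$ has constant sign and modulus at least $c_1L_{r_i}/(8r_i)$. Thus, whatever the later variables are,

$$
\int_{Q_i}e^{-X_i^2/4}\,\mathrm dz_i\le C\ell^{m-1}\frac{r_i}{L_{r_i}}=C\ell^mW_i,\qquad W_i:=(\ell/r_i)^{\beta-1}\log^3\kappa .
$$

Put $W_i=1$ for inactive $i$. Integrating in the order $z_1,z_2,\dots$, we find that these cells contribute at most $\prod_i(C\ell^mW_i)$ to (3.3).

*Step 3: summation over the cells.* The weight $W_i$ depends only on $Q_1,\dots,Q_i$. Fix $Q_1,\dots,Q_{i-1}$ and sum $\ell^mW_i$ over $Q_i$. There are three cases.

- The inactive cells lie in the set $E$ of Lemma 3.2 for the smallest scale. They contribute at most $C\ell^{-\eta m}\Theta(N,\ell)$.
- If $r$ is not the largest scale, the cells with $r_i=r$ lie in the set $E$ for the scale $2r$ and the space $V_{2r,i}$. They contribute at most $C\,\Theta(N,\ell)(\ell/r)^{\beta-1-m}\log^3\kappa$. The sum over such $r$ is $O(\Theta(N,\ell))$.
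- The cells assigned the largest scale contribute at most $C\ell^{(\beta-1)/4}\log^3\kappa\le\ell^m\le\Theta(N,\ell)$, because $\beta-1>4m$.

Hence $\sum_{Q_i}\ell^mW_i\le C\ell^{-\eta m}\Theta(N,\ell)$. Summing over $Q_N$, then over $Q_{N-1}$, and so on, finishes the proof. □

We now transfer this estimate to the data. Let $h$ be a sum of independent clutters in a fixed number of shells. Let $\Omega$ be the event that all its coefficients satisfy $|\xi_{r,k}|\le\log\kappa$. There are $O(\ell^{-d})$ coefficients, so $\Pr(\Omega)\to1$. On $\Omega$,

$$
\|h\|_{C^\alpha}\le C/\log\kappa,\qquad\|h\|_{C^2}\le C\ell^{3(\alpha-2)/4}.
$$

In particular $n_*+h\in\mathcal V$. For $x=y_z(t)\in\partial D$, define

$$
\widetilde U_\xi(x,\omega)=a_{n_*}\exp\Big(\mathbf i\kappa\tau_{n_*}+\mathbf i\kappa\int_{-\infty}^th(y_z(s))\,\mathrm ds\Big).
$$

Since $n_*=1$ on the shells and $\alpha\ge8d$, Lemma 2.1, (2.2) and (2.3) show that on $\Omega$

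$$
\|U_{n_*+h}-\widetilde U_\xi\|\le C\big(\kappa^{-1/2}+\|h\|_{C^2}+\kappa\|h\|_{C^2}^2\big)\le C\ell^m. \tag{3.5}
$$

**Corollary 3.4.** *Fix one of the shells, with radii $R<R'<R''$, and a measurable set $\Gamma'\subset\Gamma$. Suppose that the rays arriving at $\Gamma'$ have $|b|\le R$ and have all passed through this shell once, or have all passed through it twice. Fix $\xi'$ and the coefficients of $\xi$ in the other shells. Then, with expectation over the coefficients in the chosen shell,*

$$
\Big(\mathbb E\Big|\int_{\Gamma'}\widetilde U_\xi\overline{\widetilde U_{\xi'}}\Big|^N\Big)^{1/N}\le C\ell^{-\eta m}\,\Theta(N,\ell)\qquad(N\ge1).
$$

*Proof.* The integrand is $a_{n_*}^2e^{\mathbf i\phi(z(x,\omega))}$ times a fixed function of modulus one. By (2.5), the integral equals $\int_{\mathcal G}ge^{\mathbf i\phi}\mathrm dz$ for a fixed $g$ with $|g|\le4$. □

## 4. Posterior contraction and its breakdown

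*Proof of Theorem 1.2(a).* We use the testing argument of [9], with $J$ and $\rho$ as in (2.7).

Suppose that the coefficients $v_\lambda$ of $n,n'\in\mathcal V$ differ by at most $\kappa^{-2}$ for $2^{|\lambda|}\le J$. Changing these coefficients moves the data by $O(\kappa^{-1/2})$, by (2.2) and Lemma 2.1. Changing the remaining ones is covered by (2.8). Hence $\|U_n-U_{n'}\|\le\rho$.

There are $O(J^d)$ indices with $2^{|\lambda|}\le J$. By (1.4) and $\theta<\theta_{\rm stat}$, we can fix $\eta$ so small that $H=\rho^2/\varepsilon^2$ satisfies $H/(J^d\log\kappa)\to\infty$. Then $\{U_n:n\in\mathcal V\}$ is covered by at most $e^H$ balls of radius $\rho$. Moreover, for every $n^\dagger\in\mathcal V$, the set $B=\{n:\|U_n-U_{n^\dagger}\|\le\rho\}$ has $\Pi(B)\ge e^{-H}$.

Jensen's inequality on $B$ gives

$$
\int\frac{\mathrm d\mathbb P_n}{\mathrm d\mathbb P_{n^\dagger}}\,\Pi(\mathrm dn)\ge e^{-3H/2+Z},
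$$

where, under $\mathbb P_{n^\dagger}$, $Z$ is centered normal with variance at most $H$. The left side is thus at least $e^{-2H}$, except with probability $e^{-H/8}$.

For each center of the cover at distance at least $9\rho$ from $U_{n^\dagger}$, let $g$ be the unit vector pointing from $U_{n^\dagger}$ to it. Reject $n^\dagger$ if $\langle Y-U_{n^\dagger},g\rangle>4\rho$ for some such $g$. Under $\mathbb P_{n^\dagger}$, this test rejects with probability at most $e^{-7H}$. If $\|U_n-U_{n^\dagger}\|>10\rho$, it accepts with $\mathbb P_n$-probability at most $e^{-8H}$. Bayes' formula and Fubini's theorem now give

$$
\mathbb E_{n^\dagger}\Pi\big(\|U_n-U_{n^\dagger}\|>10\rho\,|\,Y\big)\le e^{-H/8}+e^{-7H}+e^{-6H}.
$$

Lemma 2.4 yields the contraction statement. The assertion on the mean follows from Jensen's inequality, since $\mathcal V$ is bounded. □

For part (b), the clutter must lie inside $D$. Rays that only graze it are not scrambled, so the data do reveal something about it. We use nested shells and show that this information decreases from each shell to the next.

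*Proof of Theorem 1.2(b).* By (1.4), there are $\eta,\delta>0$ with $\varepsilon^{-2}\ell^{d-\eta m}\le\varepsilon^{2\delta}$. Fix an integer $K>2/\delta$ and radii $1>R_1>\dots>R_{K+1}=\frac12$, and put $R_{K+2}=0$. For $1\le j\le K$, place independent clutter with coefficient vector $\xi_j$ in

$$
\Sigma_j=\{(R_j+R_{j+1})/2<|x|<R_j\}.
$$

Let $\pi_i$ be the law of $n_i+h$ given $\Omega$. We have $\Pr(\Omega)\to1$ and $\ell^m/\varepsilon\to0$. By (3.5), it therefore suffices to compare the laws of $Y=\widetilde U_\xi+\varepsilon\mathbb W$ for $n_*=n_0$ and $n_*=n_1$, with $\xi$ unconditioned.

Let $x_\perp$ be the projection of $x$ onto $\omega^\perp$. Put

$$
\Gamma_j=\{x\cdot\omega>0,\ R_{j+2}\le|x_\perp|<R_{j+1}\}\qquad(1\le j\le K),
$$

and let $\Gamma_0$ be the rest of $\Gamma$. Rays with $|b|\ge\frac12$ are straight, and points with $x\cdot\omega\le0$ are reached before the ray enters $D$. Two facts follow.

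- For $j<K$, the restriction of $\widetilde U_\xi$ to $\Gamma_j$ depends only on $\xi_1,\dots,\xi_{j+1}$. It does not depend on the target.
- For $j\ge1$, the rays arriving at $\Gamma_j$ have $|b|\le R_{j+1}$ and have passed twice through $\Sigma_j$.

Fix the target and set $O_j(\xi,\xi')=\varepsilon^{-2}\big|\int_{\Gamma_j}\widetilde U_\xi\overline{\widetilde U_{\xi'}}\big|$. For $j\ge1$, Corollary 3.4 bounds the $L^N$ norm of $O_j$ in the variable $\xi_j$ by $C\varepsilon^{2\delta}N$. Expanding the exponential gives, for all values of the other variables,

$$
\mathbb E_{\xi_j}\exp(\varepsilon^{-\delta}O_j)\le2. \tag{4.1}
$$

Let $Y_j$ be the data on $\Gamma_j$, and let $\mathbb Q_j$ be the law of pure noise there. Let $\Pi_j$ be the conditional law of $\xi$ given $Y_0,\dots,Y_{j-1}$. Write $\mathsf p_j^\xi$ for the density of $Y_j$ given $\xi$ with respect to $\mathbb Q_j$, and put $\mathsf p_j=\int\mathsf p_j^\xi\,\Pi_j(\mathrm d\xi)$. Then

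$$
\Pi_{j+1}(\mathrm d\xi)=\frac{\mathsf p_j^\xi}{\mathsf p_j}\,\Pi_j(\mathrm d\xi),\qquad\mathbb E_{\mathbb Q_j}\mathsf p_j^\xi\mathsf p_j^{\xi'}\le e^{O_j}. \tag{4.2}
$$

Since $\mathsf p_j$ is the conditional density of $Y_j$ given the earlier data, $\Pr(\mathsf p_j<\varepsilon)\le\varepsilon$. So the event $G_j=\{\mathsf p_l\ge\varepsilon\text{ for all }l<j\}$ has probability at least $1-K\varepsilon$. Define sub-probability measures on pairs $(\xi,\xi')$ by

$$
\Xi_j=\mathbb E\big[\mathbb 1_{G_j}\,\Pi_j\otimes\Pi_j\big].
$$

Integrating out $Y_j$ and using (4.2), we obtain

$$
\Xi_{j+1}=\mathbb E\Big[\mathbb 1_{G_j}\,\mathbb E_{\mathbb Q_j}\Big(\mathbb 1_{\{\mathsf p_j\ge\varepsilon\}}\frac{\mathsf p_j^\xi\mathsf p_j^{\xi'}}{\mathsf p_j}\Big)\Pi_j\otimes\Pi_j\Big]\le\varepsilon^{-1}e^{O_j}\,\Xi_j. \tag{4.3}
$$

The data $Y_0,\dots,Y_{j-1}$ do not involve $\xi_{j+1}$. Under $\Xi_j$, this vector is therefore standard normal and independent of the other variables. Thus (4.1) gives $\int\exp(\varepsilon^{-\delta}O_{j+1})\,\mathrm d\Xi_j\le2$.

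Put $k_j=\log_+\int e^{2O_j}\mathrm d\Xi_j$. By (4.3) and the Cauchy–Schwarz inequality,

$$
\int\exp(\tfrac12\varepsilon^{-\delta}O_{j+1})\,\mathrm d\Xi_{j+1}\le2\varepsilon^{-1}e^{k_j/2}.
$$

Hölder's inequality then gives

$$
k_{j+1}\le4\varepsilon^\delta\big(k_j/2+\log(2/\varepsilon)\big).
$$

Since $k_0\le C\varepsilon^{-2}$ and $K\delta>2$, it follows that $k_K\to0$. Consequently

$$
\mathbb E\big[\mathbb 1_{G_K}\mathbb E_{\mathbb Q_K}(\mathsf p_K-1)^2\big]\le\int e^{O_K}\mathrm d\Xi_K-\Pr(G_K)\le e^{k_K}-1+K\varepsilon\to0 .
$$

The law of $Y$ is therefore within $o(1)$ in total variation of $\operatorname{Law}(Y_0,\dots,Y_{K-1})\otimes\mathbb Q_K$. This measure is the same for both targets, which proves the first assertion. The second follows because the two events $\|\hat n-n_i\|_{L^2(B_{1/2})}<\Delta_*/2$ are disjoint. □

## 5. The computational threshold

*Proof of Theorem 1.4(b).* Choose $\eta,\delta>0$ with $\varepsilon^{-2}\ell^{m-\eta m}\le\varepsilon^{2\delta}$, and put $T=\lceil\varepsilon^{-\delta/d}\rceil$. Place clutter in $\{5/4<|x|<7/4\}$, and let $\pi_i$ be the law of $n_i+h$ given $\Omega$. Under $\pi_i$ we have $n=n_i$ in $D$.

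Every ray arriving at $\partial D$ has $|b|\le1$ and has passed once through the shell. Let $O=\varepsilon^{-2}\langle U_n,U_{n'}\rangle$ for independent $n,n'\sim\pi_i$. Corollary 3.4 and (3.5) give

$$
\gamma^2:=(\mathbb E|O|^{2T})^{1/(2T)}\le C\varepsilon^{2\delta}T^{d/2},\qquad\text{so}\quad T\gamma^2\to0. \tag{5.1}
$$

*Polynomial estimators.* We may take the $g_j$ orthonormal. Then $(\langle Y,g_j\rangle/\varepsilon)_j=Z+s$, where $Z$ is standard normal and $s=(\langle U_n,g_j\rangle/\varepsilon)_j$. For $n\sim\pi_i$ and $k\le2T$,

$$
|\mathbb Es^{\otimes k}|^2\le\|\mathbb E(U_n/\varepsilon)^{\otimes k}\|^2=\mathbb EO^k\le\gamma^{2k}.
$$

Let $p$ be a real polynomial of degree at most $T$. Its Hermite expansion gives $\mathbb E|\nabla^jp(Z)|^2\le T^j\,\mathbb Ep(Z)^2$. By the Leibniz rule and Cauchy–Schwarz, $|\mathbb E\nabla^k(p^2)(Z)|\le(2\sqrt T)^k\,\mathbb Ep(Z)^2$. Taylor's formula for $p^2$ now yields

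$$
\big|\mathbb Ep(Z+s)^2-\mathbb Ep(Z)^2\big|\le\sum_{k=1}^{2T}\frac{(2\gamma\sqrt T)^k}{k!}\,\mathbb Ep(Z)^2=o(1)\,\mathbb Ep(Z)^2,
$$

uniformly in $p$. Apply this to $\hat n(x)-n_i(x)$, integrate over $x\in D$, and average over $i$. Writing $\hat n_Z$ for the estimator evaluated at pure noise, we see that the average risk is at least

$$
\frac{1-o(1)}2\,\mathbb E\big(\|\hat n_Z-n_0\|_{L^2(D)}^2+\|\hat n_Z-n_1\|_{L^2(D)}^2\big)\ge\frac{1-o(1)}4\,\Delta_*^2 .
$$

*Correlation queries.* For a unit vector $g$, let $E=\{n:\langle U_n,g\rangle>\varepsilon\}$. If $\pi_i(E)>0$, Hölder's inequality gives

$$
1\le\|\mathbb E(U_n/\varepsilon\mid E)\|^2=\mathbb E(O\mid E\times E)\le\pi_i(E)^{-1/T}\gamma^2 .
$$

Thus $\pi_i(E)\le\gamma^{2T}\le e^{-2T}$. Run the algorithm and answer each of its at most $e^T$ queries by $0$. With $\pi_i$-probability at least $1-2e^{-T}$, all these answers are valid. The same output is therefore produced for a medium equal to $n_0$ in $D$ and for one equal to $n_1$ in $D$. This proves the assertion, with $c=\delta/d$. □

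*Proof of Theorem 1.4(a).* Take $J$ and $\rho$ from (2.7), and put $s=1/\lceil\ell^{-1-2\eta}\rceil$. Since $\theta<\theta_{\rm comp}$, we can fix $\eta$ so small that

$$
\varepsilon s^{-m/2}\log\kappa\le\rho^2. \tag{5.2}
$$

*Step 1: local phases.* The Hamiltonian vector field of $n^J$ has derivatives of order $k\ge1$ bounded by $C_kJ^{k-1}$. By the chain rule and Gronwall's inequality, the flow satisfies the same bounds. They are also preserved by composition and by inversion of maps $C^1$-close to the identity. Hence $\|\tau_{n^J}\|_{C^k}\le C_kJ^k$.

By radial projection of the faces of a cube, $\Gamma$ is a finite union of smooth images of $[0,1]^m$ with disjoint interiors. Divide these into coordinate cubes $Q$ of side $s$, each parametrized by $\zeta\in[0,1]^m$.

Fix an integer $K>2\beta/\eta$. Let $\mathcal P$ be the set of polynomials in $\zeta$ of degree at most $K$, without constant term, whose coefficients lie in $\kappa^{-1}\mathbb Z\cap[-\kappa,\kappa]$. It has $\kappa^{O(1)}$ elements. Since $sJ\le\rho$, Taylor's formula provides $P_Q\in\mathcal P$ with

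$$
\kappa\tau_{n^J}=\text{const}+P_Q+O(\kappa^{-1})\quad\text{on }Q .
$$

*Step 2: estimating $\nabla_\Gamma\tau_n$.* For all $Q$ and all $P\in\mathcal P$, query the real and imaginary parts of

$$
Z_Q(P)=\int_{[0,1]^m}U_n|_Q\,e^{-\mathbf iP}\,\mathrm d\zeta .
$$

These are correlations with functions of norm $O(s^{-m/2})$, so by (5.2) the errors are $O(\rho^2)$. Let $\hat P_Q$ maximize the modulus of the answer.

Call $Q$ *good* if $|a_n|\ge\rho$ at $\zeta=0$ and the $\zeta$-average of $|U_n-a_ne^{\mathbf i\kappa\tau_{n^J}}|$ is at most $\rho^2$. By (2.6), (2.8) and Markov's inequality, the other cubes have total measure $O(\rho)$. On a good cube $a_n$ varies by $O(s)$, so the answer for $P$ has modulus

$$
|a_n|_{\zeta=0}\Big(\Big|\int e^{\mathbf i(P_Q-P)}\mathrm d\zeta\Big|+O(\rho)\Big).
$$

It follows that $|\int e^{\mathbf i(P_Q-\hat P_Q)}\mathrm d\zeta|\ge\frac12$.

The van der Corput estimate [19, Proposition 2.1] states that a real polynomial $P=\sum_{1\le|\gamma|\le K}c_\gamma\zeta^\gamma$ satisfies $|\int_{[0,1]^m}e^{\mathbf iP}|\le C(\sum|c_\gamma|)^{-1/K}$. So the coefficients of $P_Q-\hat P_Q$ are bounded on good cubes.

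On $Q$, let $\hat p$ be the gradient on $\Gamma$ of the linear part of $\hat P_Q/\kappa$. Replace it by zero if a linear coefficient of $\hat P_Q$ exceeds $C_0\kappa s$ in modulus, where $C_0$ is a large fixed constant. Then $\hat p$ is bounded. On good cubes no replacement occurs, and (2.2) gives

$$
|\hat p-\nabla_\Gamma\tau_n|\le C\big((\kappa s)^{-1}+s+J^{2-\alpha}\big)\le C\rho .
$$

Therefore

$$
\|\hat p-\nabla_\Gamma\tau_n\|_{L^1(\Gamma)}\le C\rho. \tag{5.3}
$$

*Step 3: recovering $n$.* Let $\mathcal T$ consist of the real $2\pi$-periodic trigonometric polynomials on $\mathbb R^{2d}$ of degree at most $\kappa$ whose coefficient vector has Euclidean norm at most $\kappa$. Restrict them to $\overline D\times\mathcal S$, and consider the convex functional

$$
\Phi(v)=\int_Dn_v^d\,\mathrm dx+(\log\kappa)\|\nabla_\Gamma v-\hat p\|_{L^1(\Gamma)} .
$$

The dimension and diameter of $\mathcal T$ are $\kappa^{O(1)}$. So are the Lipschitz constants of $\Phi$ and, piecewise, of its integrands. Replacing the integrals and the maximum over $\omega$ by their values on grids of polynomial size gives an explicit convex function within $1/\kappa$ of $\Phi$. The projected subgradient method then finds $\hat v\in\mathcal T$ with $\Phi(\hat v)\le\min_{\mathcal T}\Phi+3/\kappa$ in $\kappa^{O(1)}$ operations. We output $\hat n=n_{\hat v}$.

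The function $\tau_n$ has a periodic extension bounded in $C^2$. By Jackson's theorem, some element of $\mathcal T$ is within $C/\kappa$ of it in $C^1$. Together with (5.3), this gives $\Phi(\hat v)\le\int_Dn^d+C\rho\log\kappa$. Lemma 2.3 and (5.3) now imply

$$
c\|\hat n-n\|_{L^2(D)}^2\le\Phi(\hat v)-\int_Dn^d+C\rho\le C\rho\log\kappa .
$$

Finally, a union bound shows that all $\kappa^{O(1)}$ answers $\langle Y,g\rangle$ meet the tolerance $\varepsilon\log\kappa$ with probability tending to one. □

## A. Smoothing estimate for the travel time

We prove the usual gain of half a derivative for the ray transform, in a form that allows the ray to end inside the medium.

*Proof of Lemma 2.2.* Put $h=n'-n=\operatorname{div}F$, $g=nh$ and $G(t)=\int_{-\infty}^tg(y_z(s))\,\mathrm ds$. By (2.3) and (2.5), it suffices to prove

$$
\int_{|b|\le3}\sup_{t\le2}|G(t)|^2\,\mathrm dz\le CJ^{-2\beta}\log^3J. \tag{A.1}
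$$

Let $G_r(t)=r^{-1}\int_{t-r}^tG$ and $S_r=r^{-1/2}\|G-G(\cdot-r)\|_{L^2(\mathbb R)}$. Then $|G-G_r|\le r\|g\|_\infty$ and $|G_r-G_{2r}|\le S_r$. Also, for $t\le2$, the function $G_1(t)=\int_{-3}^t(G(s)-G(s-1))\,\mathrm ds$ is bounded by $CS_1$. Hence

$$
\sup_{t\le2}|G|\le CJ^{-\alpha-1}+C\sum_rS_r,
$$

where $r$ runs over the powers of two in $[1/J,1]$. It remains to show that $\int S_r^2\,\mathrm dz\le CJ^{-2\beta}\log J$.

Let $E_x(sv)$ be the position at time $s$ of the ray that leaves $x$ with velocity $n(x)v$. Expanding the square and using (2.4), we find

$$
\int S_r^2\,\mathrm dz=2\int g(x)n(x)^{d-2}\int_{|\zeta|\le r}|\zeta|^{1-d}\Big(1-\frac{|\zeta|}r\Big)(n\operatorname{div}F)(E_x(\zeta))\,\mathrm d\zeta\,\mathrm dx .
$$

We have $E_x(sv)=x+n(x)sv+s^2\mathcal R(s,v)$ with $\|\mathcal R\|_{C^2}\le C\mu$. So $DE_x$, $(DE_x)^{-1}$ and $D^2E_x$ are bounded on $0<|\zeta|\le1$.

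The region $|\zeta|\le1/J$ contributes $O(\|h\|_\infty/J)$ to the inner integral. On the remaining region, write $(\operatorname{div}F)\circ E_x=\operatorname{tr}\big(D(F\circ E_x)(DE_x)^{-1}\big)$ and integrate by parts. The boundary term is $O(\|F\|_\infty)$. The interior term is at most $C\|F\|_\infty\int_{1/J\le|\zeta|\le1}|\zeta|^{-d}\,\mathrm d\zeta$. The inner integral is therefore $O(J^{-\alpha-1}\log J)$. Since $\|g\|_\infty\le CJ^{-\alpha}$, (A.1) follows. □

## B. High-frequency asymptotics of the scattering problem

Write $P=\Delta+\kappa^2n^2$. We use the following bound from [10, Theorem 2.19(ii) and Remark 2.21]. It applies because admissible media satisfy $2n^2+x\cdot\nabla(n^2)\ge1$. If $\kappa\ge1$, $e$ is outgoing and $Pe$ is supported in $B_8$, then

$$
\kappa\|e\|_{L^2(B_8)}+\|\nabla e\|_{L^2(B_8)}\le C\|Pe\|_{L^2}, \tag{B.1}
$$

uniformly over admissible $n$.

*Proof of Lemma 2.1.* Fix $\omega$ and put $v=Ae^{\mathbf i\kappa\tau}-e^{\mathbf i\kappa x\cdot\omega}$. This function vanishes where $|x_\perp|\ge3$ or $x\cdot\omega\le-3$. Let $\chi_0$ be a smooth function of $x\cdot\omega$ that equals $1$ for $x\cdot\omega\le5$ and $0$ for $x\cdot\omega\ge6$. By (2.1),

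$$
P(e^{\mathbf i\kappa x\cdot\omega}+\chi_0v)=\chi_0(\Delta A)e^{\mathbf i\kappa\tau}+F_0,\qquad F_0=[\Delta,\chi_0]v .
$$

The function $F_0$ is a sum of two terms $\kappa fe^{\mathbf i\kappa\varphi}$ with $\varphi\in\{\tau,x\cdot\omega\}$. In each term, $f$ is bounded in $C^d$ and supported in $\{5\le x\cdot\omega\le6,\ |x_\perp|\le4\}$.

Let $w$ be the outgoing solution of $(\Delta+\kappa^2)w=-F_0$. For $1\le|x-y|\le12$, the free outgoing kernel is $\kappa^{(d-3)/2}e^{\mathbf i\kappa|x-y|}$ times a function whose derivatives are bounded uniformly in $\kappa$. For $x\in B_4$ and $y\in\operatorname{supp}f$,

$$
\omega\cdot\nabla_y(|x-y|+\varphi(y))\ge\tfrac12 .
$$

Integrating by parts $d$ times gives $|w|+\kappa^{-1}|\nabla w|\le C\kappa^{-(d+1)/2}\le C\kappa^{-2}$ in $B_4$.

The remainder $e=u-e^{\mathbf i\kappa x\cdot\omega}-\chi_0v-w$ is outgoing, and

$$
Pe=-\chi_0(\Delta A)e^{\mathbf i\kappa\tau}-\kappa^2(n^2-1)w
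$$

is bounded and supported in $B_8$. By (B.1) and interior regularity, $\|e\|_{H^1(D)}\le C$ and $\|e\|_{H^2(D)}\le C\kappa$. The multiplicative trace inequality gives $\|\partial_\nu e\|_{L^2(\partial D)}\le C\kappa^{1/2}$.

Near $\partial D$ we have $u=Ae^{\mathbf i\kappa\tau}+w+e$. Take the normal derivative, divide by $\mathbf i\kappa$, and integrate the squared error over $\omega$. □

## References

[1] K. Abraham and R. Nickl, *On statistical Calderón problems*, Math. Stat. Learn. **2** (2019), 165–216.

[2] A. S. Bandeira, A. Maillard, R. Nickl and S. Wang, *On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions*, arXiv:2209.02001.

[3] S. M. Berman, *Local nondeterminism and local times of Gaussian processes*, Indiana Univ. Math. J. **23** (1973), 69–94.

[4] E. J. Candès, P. R. Charlton and H. Helgason, *Detecting highly oscillatory signals by chirplet path pursuit*, Appl. Comput. Harmon. Anal. **24** (2008), 14–40.

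[5] A. Córdoba, *The Kakeya maximal function and the spherical summation multipliers*, Amer. J. Math. **99** (1977), 1–22.

[6] C. B. Croke, *Rigidity and the distance between boundary points*, J. Differential Geom. **33** (1991), 445–464.

[7] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao, *Statistical algorithms and a lower bound for detecting planted cliques*, J. ACM **64** (2017), Art. 8.

[8] T. Furuya, P.-Z. Kow and J.-N. Wang, *Consistency of the Bayes method for the inverse scattering problem*, Inverse Problems **40** (2024), 055001.

[9] S. Ghosal, J. K. Ghosh and A. W. van der Vaart, *Convergence rates of posterior distributions*, Ann. Statist. **28** (2000), 500–531.

[10] I. G. Graham, O. R. Pembery and E. A. Spence, *The Helmholtz equation in heterogeneous media: a priori bounds, well-posedness, and resonances*, J. Differential Equations **266** (2019), 2869–2923.

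[11] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, New York, 1981.

[12] P.-Z. Kow and J.-N. Wang, *Increasing stability in an inverse boundary value problem—Bayesian viewpoint*, Taiwanese J. Math. **29** (2025), 89–128.

[13] D. Kunisky, A. S. Wein and A. S. Bandeira, *Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio*, arXiv:1907.11636.

[14] R. G. Mukhometov and V. G. Romanov, *On the problem of finding an isotropic Riemannian metric in an $n$-dimensional space*, Dokl. Akad. Nauk SSSR **243** (1978), 41–44.

[15] S. Nagayasu, G. Uhlmann and J.-N. Wang, *Increasing stability in an inverse problem for the acoustic equation*, Inverse Problems **29** (2013), 025012.

[16] R. Nickl and S. Wang, *On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms*, J. Eur. Math. Soc. **26** (2024), 1031–1112.

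[17] D. Qiu, X. Xu, R. Zhao and Y. Zhao, *Increasing stability for inverse medium scattering with multi-frequency data in two dimensions*, arXiv:2612.34623.

[18] T. Schramm and A. S. Wein, *Computational barriers to estimation from low-degree polynomials*, Ann. Statist. **50** (2022), 1833–1858.

[19] E. M. Stein and S. Wainger, *Oscillatory integrals related to Carleson's theorem*, Math. Res. Lett. **8** (2001), 789–800.

[20] A. Tarikere and H. Zhou, *Stability and statistical inversion of travel time tomography*, arXiv:2309.12544.

[21] S. Wang, *Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability*, arXiv:2601.09007.

[22] Y. Wang and D. Liao, *Stability of the inverse medium problem at a single high frequency in the presence of caustics*, arXiv:2612.42540.
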